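\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,parskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\avg}{\langle\theta\rangle}
\allowdisplaybreaks

\title{A Short Proof of the Finite-Time Error Bounds for\\ Distributed Linear Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the mean-square error bounds of Lin, Gupta and Liu for distributed linear stochastic approximation with Markovian noise and time-varying stochastic interaction matrices. The main step evaluates the entire Lyapunov drift at the iterate one mixing time in the past, and then maximizes a concave quadratic in one variable. The argument needs no preliminary bound on the iterates and no Poisson equation, and it treats fixed and time-varying step-sizes together. It allows a wider range of step-sizes and recovers all the original constants except one, which is shown by an example to require a correction. The same tools yield a finite-time bound for the push-sum variant of the algorithm.
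\end{abstract}

\section{Introduction}

In distributed reinforcement learning, each agent alternates between averaging its estimate with those of its neighbors and taking a stochastic approximation (SA) step. When links are one-way, the averaging matrices are typically stochastic but not doubly stochastic. Lin, Gupta and Liu \cite{LGL} established finite-time bounds for linear SA in this setting. Their main result, \cite[Theorem~3]{LGL}, covers Markovian noise, time-varying graphs, and both fixed and diminishing step-sizes. Its proof takes eleven lemmas and is carried out separately for the two step-size rules. The aim of this paper is to derive it from two short estimates.

Any proof has to deal with the correlation between the iterate and the noise. Bhandari, Russo and Singal \cite{BRS} did so by looking back one mixing time, with a projection to keep the iterates bounded. Srikant and Ying \cite{SY} removed the projection. They split the drift of a quadratic Lyapunov function into a mean term, a noise term and a second-order term. The noise term is moved to the past iterate, and the resulting errors are moved back to the current iterate, which takes three comparison inequalities and two further lemmas. This is the route taken in \cite{LGL}; see \cite{CM} for a recent survey. Mitra \cite{Mitra} simplified it for temporal difference learning by first proving, by induction, that the iterates are bounded in mean square. His proof splits the noise term into four parts, and the steady-state bound depends on the initial error. Other approaches use a multistep Lyapunov function \cite{WLG} or the solution of a Poisson equation \cite{BMP}.

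For the network, the standard tool is the variance of the agents' states with respect to an absolute probability sequence. Its decrease under averaging was computed by Touri and Nedi\'c \cite{TN} and estimated along paths of the graph by Nedi\'c and Liu \cite{NL}.

{\bf Technical Innovation and Contributions \;}
We keep the Lyapunov function and the conditioning of \cite{SY}, which is the closest earlier argument, but we do not split the drift. Instead we add to it the decrease that we want to prove, and move this whole expression to the past iterate in one substitution. The negative term and all the error terms are then functions of a single number, the norm of the past error. Maximizing over that number removes it from the bound. Thus nothing has to be moved back to the present, and the iterates need not be bounded first. This is Lemma~\ref{lem:drift}.

The second estimate, Lemma~\ref{lem:contract}, is the path argument of \cite{NL} with a better constant. We apply it to the standard deviation, in the way \cite{DMR} uses an unsquared norm for doubly stochastic matrices, so that the triangle inequality handles the SA step. Neither lemma depends on the step-size rule. No result of the works above is used without proof.

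{\bf Notation \;}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $\1$ for the all-ones vector. Superscripts index agents and subscripts index time. Logarithms are natural. Statement numbers and constants of \cite{LGL} refer to its arXiv text.

\section{Distributed Linear Stochastic Approximation}

There are $N\ge2$ agents, linked at time $t$ by a deterministic directed graph $\G_t$ with a self-arc at every vertex. An arc $(j,i)$ means that agent $i$ hears from agent $j$. Agent $i$ updates $\theta_t^i\in\R^d$ by
\begin{equation}\label{eq:alg}
\theta_{t+1}^i=\big(I+\alpha_tA(X_t)\big)\sum_{j=1}^Nw_t^{ij}\theta_t^j+\alpha_tb^i(X_t).
\end{equation}
Let $\Theta_t$ and $B(x)$ be the matrices with rows $(\theta_t^i)^\top$ and $b^i(x)^\top$, and let $W_t=[w_t^{ij}]$. Then
\begin{equation}\label{eq:matrix}
\Theta_{t+1}=W_t\Theta_t\big(I+\alpha_tA(X_t)\big)^\top+\alpha_tB(X_t).
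\end{equation}
The initial state is square integrable, and $\{X_t\}$ is a time-homogeneous Markov chain with respect to the filtration $\F_t$ generated by $\Theta_0,X_0,\dots,X_t$. The assumptions are those of \cite[Theorem~3]{LGL}.

\begin{assumption}\label{as:W}
Each $W_t$ is a deterministic row stochastic matrix. For some $\beta>0$, $w_t^{ij}\ge\beta$ if $(j,i)$ is an arc of $\G_t$, and $w_t^{ij}=0$ otherwise.
\end{assumption}

\begin{assumption}\label{as:bounded}
The numbers $a=\sup_x\|A(x)\|$ and $b_{\max}=\max_i\sup_x\|b^i(x)\|$ are finite, and the limits $A=\lim_t\E[A(X_t)]$ and $b^i=\lim_t\E[b^i(X_t)]$ exist.
\end{assumption}

\begin{assumption}\label{as:mix}
For each $\alpha>0$ there is an integer $\tau(\alpha)\ge1$ such that, for all $x$, $i$ and $t\ge\tau(\alpha)$,
\[
\|\E[A(X_t)\mid X_0=x]-A\|\le\alpha,\qquad \|\E[b^i(X_t)\mid X_0=x]-b^i\|\le\alpha.
\]
Moreover, $\tau(\alpha)\le C\log(1/\alpha)$ for some constant $C$ and all $\alpha\le1/3$.\footnote{No range of $\alpha$ is specified in \cite{LGL}, but the inequality can hold only for $\alpha$ bounded away from $1$.}
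\end{assumption}

\begin{assumption}\label{as:Hurwitz}
The matrix $A$ is Hurwitz. We write $P$ for the positive definite solution of $A^\top P+PA=-I$, and $\gamma$ and $\gamma_{\min}$ for its largest and smallest eigenvalues.
\end{assumption}

Our $a$ and $\gamma$ are the $A_{\max}$ and $\gamma_{\max}$ of \cite{LGL}.

\begin{definition}
The sequence $\{\G_t\}$ is uniformly strongly connected with window $L$ if every union $\G_t\cup\dots\cup\G_{t+L-1}$ is strongly connected. We write $\delta_{\max}$ for the largest diameter of these unions.
\end{definition}

\begin{definition}
Stochastic vectors $\pi_0,\pi_1,\dots$ satisfying $\pi_{t+1}^\top W_t=\pi_t^\top$ for all $t$ are called an absolute probability sequence for $\{W_t\}$.
\end{definition}

This notion goes back to Kolmogorov. The next fact is well known (see \cite{TN,NL}), and we include a proof for completeness.

\begin{lemma}\label{lem:pi}
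If Assumption~\ref{as:W} holds and $\{\G_t\}$ is uniformly strongly connected, then $\{W_t\}$ has exactly one absolute probability sequence, and its entries are bounded below by some $\pi_{\min}>0$.
\end{lemma}

\begin{assumption}\label{as:limit}
The vectors $\pi_t$ converge to a limit $\pi_\infty$.
\end{assumption}

Let $\theta^*$ solve $A\theta^*+\sum_i\pi_\infty^ib^i=0$. Put $\eta_t=\|\pi_t-\pi_\infty\|$ and $\avg_t=\sum_i\pi_t^i\theta_t^i$. The total error, the consensus error and the error of the average are
\[
\mathcal E_t=\sum_i\pi_t^i\,\E\|\theta_t^i-\theta^*\|^2,\qquad
V_t=\sum_i\pi_t^i\,\E\|\theta_t^i-\avg_t\|^2,\qquad
M_t=\E\|\avg_t-\theta^*\|^2.
\]
Write $t=q_tL+m_t$ with $0\le m_t<L$, and let $\tau_t=\tau(\alpha_t)$. Our condition on the step-size at time $t$ is
\begin{equation}\label{eq:small}
\gamma\big(\alpha_t+48a^2\tau_t\alpha_{t-\tau_t}\big)\le\tfrac1{40}.
\end{equation}

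\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:W}--\ref{as:limit} hold and let $\{\G_t\}$ be uniformly strongly connected with window $L$. Define
\[
\kappa=\frac{\pi_{\min}\beta^L}{2\delta_{\max}},\qquad \rho=(1-\kappa)(1+\alpha a)^L,\qquad \lambda=1-\frac{0.9\alpha}{\gamma},
\]
where $\alpha>0$ is such that $\rho<1$.

{\rm\bf 1) Fixed step-size:} Let $\alpha_t\equiv\alpha$ satisfy \eqref{eq:small}, and let $T_1\ge\tau(\alpha)$ be an integer. For all $t\ge T_1$,
\begin{equation}\label{eq:fixed}
\mathcal E_t\le\rho^{q_t}V_{m_t}+c_1\lambda^{t-T_1}+c_2+c_5\alpha\sum_{k=T_1+1}^t\lambda^{t-k}\eta_k^2.
\end{equation}

{\rm\bf 2) Time-varying step-size:} Let $\alpha_t=\alpha_0/(t+1)$ with $\alpha_0\ge\gamma/0.9$. Let $T_2$ be a positive integer such that $\alpha_t\le\alpha$, $2\tau_t\le t$ and \eqref{eq:small} hold for all $t\ge LT_2$. For all such $t$,
\begin{align}
\mathcal E_t\le{}&\rho^{q_t-T_2}V_{LT_2+m_t}+c_3\Big(\alpha_0\rho^{\frac{q_t-1}2}+\alpha_{\lceil\frac{q_t-1}2\rceil L}\Big)\nonumber\\
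&+\frac1t\Big(c_4\log^2\frac t{\alpha_0}+c_5\alpha_0\sum_{k=LT_2+1}^t\eta_k^2+c_6\Big).\label{eq:varying}
\end{align}
The constants $c_1,\dots,c_6$ are listed in Appendix~\ref{app:ours}.
\end{theorem}

A term-by-term comparison, given in Appendix~\ref{app:theirs}, yields the original statement.

\begin{corollary}\label{cor:LGL}
{\rm (Theorem 3 in \cite{LGL}, with $C_4$ corrected)}
Under the hypotheses of that theorem, and with its constants $\epsilon,T_1,T_2,\zeta_4,C_1,\dots,C_6$, the fixed step-size gives, for $t\ge T_1$,
\[
\mathcal E_t\le2\epsilon^{q_t}V_{m_t}+C_1\lambda^{t-T_1}+C_2+\frac{2\gamma\alpha\zeta_4}{\gamma_{\min}}\sum_{k=0}^{t-T_1}\eta_{t+1-k}\lambda^k,
\]
and the time-varying step-size gives, for $t\ge LT_2$,
\[
\mathcal E_t\le2\epsilon^{q_t-T_2}V_{LT_2+m_t}+C_3\Big(\alpha_0\epsilon^{\frac{q_t-1}2}+\alpha_{\lceil\frac{q_t-1}2\rceil L}\Big)+\frac1t\Big(\alpha_0C_4\log^2\frac t{\alpha_0}+C_5\sum_{k=LT_2}^t\eta_k+C_6\Big).
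\]
\end{corollary}

\begin{remark}
The corollary differs from the printed theorem only in the factor $\alpha_0$ in front of $C_4$, so it implies the printed bound when $\alpha_0\le1$. The factor was lost in a summation in \cite{LGL}, and Appendix~\ref{app:example} shows that the bound can fail without it. Theorem~\ref{thm:main} is stronger than the corollary: it has $\eta_k^2$ in place of $\eta_k$, the times $T_1$ and $T_2$ do not depend on $\{\eta_k\}$, and the consensus part of $c_2$ has order $\alpha^2$ in place of $\alpha$.
\hfill$\Box$
\end{remark}

{\bf Technical Challenge and Proof Sketch \;}
The bias--variance identity gives $\mathcal E_t=V_t+M_t$. The error $e_t=\avg_t-\theta^*$ follows a single-agent recursion, and the difficulty is that $e_t$ is both correlated with $X_t$ and not known to be bounded. We study
\[
D=\frac{e_{t+1}^\top Pe_{t+1}-e_t^\top Pe_t}{\alpha_t}+0.9\|e_t\|^2 .
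\]
Replacing the iterates in $D$ by $e_{t-\tau_t}$ and conditioning leaves $-0.1\|e_{t-\tau_t}\|^2$ plus a quadratic in $\|e_{t-\tau_t}\|$ with small coefficients. This has a small upper bound however large $e_{t-\tau_t}$ is. The bound on $V_t$ holds along every sample path, because $W_t$ and $I+\alpha_tA(X_t)$ act on opposite sides of $\Theta_t$ in \eqref{eq:matrix}.

\section{Push-SA}

To reach the straight average of the local equilibria, \cite{LGL} also proposes a push-sum algorithm. For each arc $(j,i)$ of $\G_t$ let $\hat w_t^{ij}$ be the reciprocal of the out-degree of $j$, and let $\hat w_t^{ij}=0$ otherwise. Starting from $y_0^i=1$, the agents compute
\begin{equation}\label{eq:push}
y_{t+1}^i=\sum_j\hat w_t^{ij}y_t^j,\qquad
\tilde\theta_{t+1}^i=\sum_j\hat w_t^{ij}\Big[\tilde\theta_t^j+\alpha_t\big(A(X_t)\theta_t^j+b^j(X_t)\big)\Big],\qquad
\theta_t^i=\frac{\tilde\theta_t^i}{y_t^i}.
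\end{equation}
Our two lemmas apply to this algorithm too. The following result is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:push}
Let Assumptions~\ref{as:bounded}--\ref{as:Hurwitz} hold and let $\{\G_t\}$ be uniformly strongly connected. Run \eqref{eq:push} from deterministic initial states with $\alpha_t=\alpha_0/(t+1)$ and $\alpha_0\ge\gamma/0.9$. Let $\theta^*$ solve $A\theta^*+\frac1N\sum_ib^i=0$. Then there is a deterministic constant $K$ such that
\[
\sum_i\E\|\theta_t^i-\theta^*\|^2\le K\,\frac{\log^2t}t\qquad\text{for all }t\ge2.
\]
\end{theorem}

This is the rate of \cite[Theorem~5]{LGL}. We do not reproduce the constants of that theorem, which involve the random supremum of the trajectory.

{\bf Proof Sketch and Technical Challenge \;}
Here the disagreement among the agents feeds back into their average. In \cite{LGL} this is handled by first proving almost sure boundedness through an ODE argument. Lemma~\ref{lem:drift} only needs the disagreement to be small relative to $1+\|e_t\|$, and this follows from Lemma~\ref{lem:contract}.

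\section{Concluding Remarks}

The finite-time bounds for \eqref{eq:alg} reduce to two scalar recursions, each of which holds for both step-size rules. The drift lemma uses only bounds on the coefficients and on two conditional means, so it is not tied to Markov chains. A natural question is how far the same substitution shortens the analysis of nonlinear and two-time-scale algorithms.

\appendix

\section{List of Constants}

\subsection{Constants used in Theorem~\ref{thm:main}}\label{app:ours}

Let
\[
\chi=\frac\gamma{\gamma_{\min}},\qquad \sigma=a\|\theta^*\|+b_{\max},\qquad \omega=(1+\|\theta^*\|)^2,\qquad \varphi=b_{\max}\sum_{j=0}^{L-1}(1+\alpha a)^j .
\]
Then
\begin{align*}
c_1&=2\chi\exp(2\alpha aT_1)\,(M_0+\sigma^2/a^2), & c_4&=\chi C\alpha_0^2(192\sigma^2+\omega),\\
c_2&=c_3\alpha+\chi\gamma\alpha\big(96\tau(\alpha)\sigma^2+\omega\big)/0.9, & c_5&=40\chi\gamma Nb_{\max}^2,\\
c_3&=\alpha\varphi^2/(1-\rho)^2, & c_6&=\chi LT_2M_{LT_2}.
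\end{align*}

\subsection{Constants used in Corollary~\ref{cor:LGL}}\label{app:theirs}

Let $G=(1+\alpha a)^L$, so that $\alpha\varphi=b_{\max}(G-1)/a$. In our notation, \cite{LGL} defines
\[
\epsilon=(1-\kappa\beta^L)G^2+2\alpha\varphi G .
\]
Dropping nonnegative summands from the definitions in \cite[Appendix~A]{LGL} gives
\begin{align*}
K_2&\ge144+912\tau(\alpha)a^2, & \zeta_2&\ge\alpha\varphi, & \zeta_3&\ge152\tau(\alpha)\sigma^2+\omega, & \zeta_4&\ge2\sqrt Nb_{\max},\\
\zeta_5&\ge144+916a^2, & \zeta_6&\ge\varphi, & \zeta_7&\ge152\sigma^2+\omega, & C_1&\ge4c_1.
\end{align*}
The remaining constants are
\[
C_2=\frac{2\zeta_2}{1-\epsilon}+\frac{2\chi\gamma\alpha\zeta_3}{0.9},\quad
C_3=\frac{2\zeta_6}{1-\epsilon},\quad
C_4=2\chi C\alpha_0\zeta_7,\quad
C_5=2\chi\alpha_0\zeta_4,\quad C_6=2c_6.
\]
The hypotheses of \cite[Theorem~3]{LGL} include $\epsilon<1$ (written there as $\alpha<\zeta_1$) and the following conditions.
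\begin{itemize}
\item Case 1: for $t\ge T_1$, we have $t\ge\tau(\alpha)$ and $\gamma\big(K_2\alpha+36\sqrt Nb_{\max}\eta_{t+1}\big)\le0.1$.
\item Case 2: for $t\ge LT_2$, we have $\alpha_t\le\alpha$, $2\tau_t\le t$ and $\gamma\big(\zeta_5\tau_t\alpha_{t-\tau_t}+36\sqrt Nb_{\max}\eta_{t+1}\big)\le0.1$.
\end{itemize}

{\bf Proof of Corollary~\ref{cor:LGL}:}
In both cases the left side of \eqref{eq:small} is at most $0.1/19$, and $\rho+\alpha\varphi\le\epsilon<1$. Hence Theorem~\ref{thm:main} applies, $\rho\le\epsilon$, and $c_3\le\varphi/(1-\epsilon)$. The displays above now give $c_i\le C_i$ for $i=1,2,3,6$, and $c_4\le\alpha_0C_4$.

Each $\eta_k$ in \eqref{eq:fixed} or \eqref{eq:varying} satisfies $360\gamma\sqrt Nb_{\max}\eta_k\le1$, so $c_5\eta_k^2\le\chi\zeta_4\eta_k$. This finishes Case~2. In Case~1 we also use $\lambda^{t-k}\le2\lambda^{t+1-k}$, which holds because $\lambda\ge1/2$ by \eqref{eq:tiny} below.
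\hfill$\blacksquare$

\section{Discussion on the Constant $C_4$}\label{app:example}

The proof of \cite[Lemma~13]{LGL} bounds a sum of the terms $\frac{2\alpha_0}{l+1}\log\frac{l+1}{\alpha_0}$, $l\le t$, by $\log^2\frac{t+1}{\alpha_0}$. That sum grows like $\alpha_0\log^2t$. The following example shows that no other proof can give the printed constant.

Take $N=2$, $d=L=1$, $W_t=\frac12\1\1^\top$ and $\Theta_0=0$. For a large integer $n$ let $T=n^3$. Let $z_t=0$ for $t<T$, and let $z_T,z_{T+1},\dots$ be independent uniform signs. On the finite Markov chain $X_t=(\min\{t,T\},z_t)$ define
\[
A(X_t)=z_t-1/n,\qquad b^i(X_t)=z_t .
\]
Then $\theta^*=0$, $\gamma=\gamma_{\min}=n/2$, $a=1+1/n$, $b_{\max}=1$, $\tau\equiv1$, $C=1$ and $\eta_t=V_t=0$.

Choose $\alpha=n^{-2}$, $\alpha_0=n$ and $T_2=T$. As $n\to\infty$, we have $\epsilon\to15/16$, while $K_2,\zeta_5,\zeta_6,\zeta_7$ stay bounded. The hypotheses of \cite[Theorem~3]{LGL} therefore hold for large $n$. Since $C_3=O(1)$, $C_4=O(n)$ and $C_6=0$, the printed bound at time $2T$ is $O(n^{-2}\log^2n)$.

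On the other hand, both agents hold the same state $\theta_t$, and
\[
(t+1)\theta_{t+1}=t\theta_t+nz_t(1+\theta_t).
\]
Thus $\E\theta_t=0$, and $(t+1)^2\E\theta_{t+1}^2\ge t^2\E\theta_t^2+n^2$ for $t\ge T$. It follows that $\mathcal E_{2T}\ge n^2T/(2T)^2=1/(4n)$, which exceeds the printed bound for large $n$.

\section{Analysis and Proofs}

\subsection{Notation}

For $Y\in\R^{N\times d}$ with rows $y^i$ and weighted mean $\bar y=\sum_i\pi_t^iy^i$, define the standard deviation $|Y|_t$ by
\[
|Y|_t^2=\sum_i\pi_t^i\|y^i-\bar y\|^2=\frac12\sum_{i,j}\pi_t^i\pi_t^j\|y^i-y^j\|^2 .
\]
It is a seminorm, and it satisfies $|Y|_t\le\max_i\|y^i\|$ and $|YQ|_t\le\|Q\|\,|Y|_t$ for $Q\in\R^{d\times d}$. Put
\[
v_t=|\Theta_t|_t,\qquad e_t=\avg_t-\theta^*,\qquad H_t=\E[e_t^\top Pe_t].
\]
Then $V_t=\E v_t^2$, $\gamma_{\min}M_t\le H_t\le\gamma M_t$ and $\mathcal E_t=V_t+M_t$. Taking norms in the Lyapunov equation gives $2\gamma\|A\|\ge1$, and so $2\gamma a\ge1$. For non-increasing step-sizes, \eqref{eq:small} therefore implies
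\begin{equation}\label{eq:tiny}
\gamma\alpha_t\le\tfrac1{40},\qquad \alpha_t/\gamma\le\tfrac1{480},\qquad\text{and hence}\qquad\alpha_t<\tfrac1{100}.
\end{equation}

\subsection{Distributed Stochastic Approximation}

{\bf Proof of Lemma~\ref{lem:pi}:}
Fix $t$ and $j$. The set of $i$ with $(W_k\cdots W_t)^{ij}>0$ contains $j$ and never shrinks as $k$ grows. Until it contains every vertex, it gains one in any $L$ steps. So every product of $NL$ consecutive matrices has all entries at least $\beta^{NL}$.

Along a diagonal subsequence of $k\to\infty$, the vectors $\frac1N\1^\top W_k\cdots W_t$ converge for every $t$, and the limits form an absolute probability sequence. The identity $\pi_t^\top=\pi_{t+NL}^\top W_{t+NL-1}\cdots W_t$ gives $\pi_t^i\ge\beta^{NL}$. Iterating it gives uniqueness, since each such product contracts $\ell_1$ distances between stochastic row vectors by the factor $1-N\beta^{NL}$.
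\hfill$\blacksquare$

The next lemma is the main step. It concerns an arbitrary linear recursion, and in it $a\ge\|A\|$ and $\sigma\ge0$ may be any constants.

\begin{lemma}\label{lem:drift}
Let Assumption~\ref{as:Hurwitz} hold. Suppose that $e_{k+1}=e_k+\alpha_k(A_ke_k+\xi_k)$ for $s\le k\le t$, where the $\alpha_k>0$ are deterministic and $A_k,\xi_k$ are random with $\|A_k\|\le a$ and $\|\xi_k\|\le\sigma$. Suppose that $e_s$ is square integrable and $\F_s$-measurable, and that for some constants $\mu$ and $\nu$,
\[
\|\E[A_t\mid\F_s]-A\|\le\mu,\qquad\|\E[\xi_t\mid\F_s]\|\le\nu .
\]
Let $h=\sum_{k=s}^t\alpha_k$. If $\gamma(\mu+24a^2h)\le1/40$, then
\[
H_{t+1}\le\Big(1-\frac{0.9\alpha_t}\gamma\Big)H_t+\gamma\alpha_t\big(48\sigma^2h+20\gamma\nu^2\big).
\]
\end{lemma}

{\bf Proof of Lemma~\ref{lem:drift}:}
Let $u=\|e_s\|$, $U=u+\sigma/a$ and $\Delta=\max_{s\le k\le t+1}\|e_k-e_s\|$. Each $A_ke_k+\xi_k$ has norm at most $a(U+\Delta)$, so $\Delta\le ah(U+\Delta)$. Since $ah\le2\gamma a^2h\le1/2$, we obtain
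\begin{equation}\label{eq:window}
\Delta\le2ahU\le U .
\end{equation}
Define
\[
D=(e_t+e_{t+1})^\top P(A_te_t+\xi_t)+0.9\|e_t\|^2,\qquad
D'=2e_s^\top P(A_te_s+\xi_t)+0.9u^2 .
\]
The first term of $D$ equals $(e_{t+1}^\top Pe_{t+1}-e_t^\top Pe_t)/\alpha_t$, and $\E\|e_t\|^2\ge H_t/\gamma$. It thus suffices to show that $\E D\le48\gamma\sigma^2h+20\gamma^2\nu^2$.

The quantity $D'$ is $D$ with $e_t$ and $e_{t+1}$ replaced by $e_s$. Changing one factor at a time, and then using $2\gamma a\ge1$ and \eqref{eq:window}, we get
\begin{align*}
|D-D'|&\le2\Delta\cdot\gamma a(U+\Delta)+2u\cdot\gamma a\Delta+\Delta(2u+\Delta)\\
&\le4\gamma a\Delta(2U+\Delta)\le24\gamma a^2hU^2\le48\gamma h(a^2u^2+\sigma^2).
\end{align*}
Since $2e_s^\top PAe_s=-u^2$, we also have $\E[D'\mid\F_s]\le-0.1u^2+2\gamma\mu u^2+2\gamma\nu u$. Adding the two estimates and using $2\gamma(\mu+24a^2h)\le0.05$ gives
\[
\E[D\mid\F_s]\le-0.05u^2+2\gamma\nu u+48\gamma\sigma^2h\le20\gamma^2\nu^2+48\gamma\sigma^2h,
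\]
where the last step maximizes over $u$.
\hfill$\blacksquare$

\begin{lemma}\label{lem:contract}
Let Assumption~\ref{as:W} hold and let $\{\G_t\}$ be uniformly strongly connected with window $L$. For all $Y$ and $t$,
\[
|W_tY|_{t+1}\le|Y|_t,\qquad|W_{t+L-1}\cdots W_tY|_{t+L}\le(1-\kappa)|Y|_t .
\]
\end{lemma}

{\bf Proof of Lemma~\ref{lem:contract}:}
For $k>t$ let $S=W_{k-1}\cdots W_t$, and let $z^i$ be the rows of $SY$. Since $\pi_k^\top S=\pi_t^\top$, the law of total variance reads
\begin{equation}\label{eq:variance}
|Y|_t^2-|SY|_k^2=\sum_{i,j}\pi_k^iS^{ij}\|y^j-z^i\|^2 .
\end{equation}
The case $k=t+1$ gives the first claim.

Now let $k=t+L$, and let $\ell$ be the largest distance between two rows of $Y$, so that $|Y|_t^2\le\ell^2/2$. Join the corresponding vertices by a shortest path in $\G_t\cup\dots\cup\G_{t+L-1}$. For each arc $(j,i)$ of this path, the self-arcs ensure that $S^{ij},S^{ii}\ge\beta^L$. The terms $(i,j)$ and $(i,i)$ of \eqref{eq:variance} therefore add up to at least $\pi_{\min}\beta^L\|y^i-y^j\|^2/2$. The path has at most $\delta_{\max}$ arcs, and their heads $i$ are distinct. By the Cauchy--Schwarz inequality, \eqref{eq:variance} is at least $\kappa\ell^2\ge2\kappa|Y|_t^2$. Finally, $1-2\kappa\le(1-\kappa)^2$.
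\hfill$\blacksquare$

We now apply the two lemmas to \eqref{eq:alg} with any non-increasing step-sizes. Averaging \eqref{eq:alg} with the weights $\pi_{t+1}^i$ gives
\begin{equation}\label{eq:e}
e_{t+1}=e_t+\alpha_t\big(A(X_t)e_t+\xi_t\big),\qquad\xi_t=A(X_t)\theta^*+\sum_i\pi_{t+1}^ib^i(X_t).
\end{equation}
Here $\|\xi_t\|\le\sigma$, and by the definition of $\theta^*$,
\[
\xi_t=\big(A(X_t)-A\big)\theta^*+\sum_i\pi_{t+1}^i\big(b^i(X_t)-b^i\big)+\sum_i(\pi_{t+1}^i-\pi_\infty^i)b^i .
\]
Let $t\ge\tau_t$ satisfy \eqref{eq:small}. By Assumption~\ref{as:mix} and the Markov property, Lemma~\ref{lem:drift} applies with
\[
s=t-\tau_t,\qquad h\le2\tau_t\alpha_{t-\tau_t},\qquad\mu=\alpha_t,\qquad\nu=\alpha_t\sqrt\omega+\sqrt Nb_{\max}\eta_{t+1}.
\]
Since $\nu^2\le2\alpha_t^2\omega+2Nb_{\max}^2\eta_{t+1}^2$ and $40\gamma\alpha_t\le1$, it yields
\begin{equation}\label{eq:H}
H_{t+1}\le\Big(1-\frac{0.9\alpha_t}\gamma\Big)H_t+\gamma\alpha_t\big(96\sigma^2\tau_t\alpha_{t-\tau_t}+\omega\alpha_t\big)+\gamma_{\min}c_5\alpha_t\eta_{t+1}^2 .
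\end{equation}

Next let $\alpha_t\le\alpha$, and unroll \eqref{eq:matrix} over $L$ steps. By Lemma~\ref{lem:contract}, the term containing $\Theta_t$ has seminorm at most $\rho v_t$, and the term containing $B(X_k)$ has seminorm at most $\alpha_tb_{\max}(1+\alpha a)^{t+L-1-k}$. Hence $v_{t+L}\le\rho v_t+\varphi\alpha_t$. By convexity, $v_{t+L}^2\le\rho v_t^2+\varphi^2\alpha_t^2/(1-\rho)$, so
\begin{equation}\label{eq:V}
V_{t+L}\le\rho V_t+(1-\rho)c_3\alpha_t .
\end{equation}
It remains to sum \eqref{eq:H} and \eqref{eq:V}.

\subsubsection{Fixed Step-size}

{\bf Proof of Case 1) in Theorem~\ref{thm:main}:}
Iterating \eqref{eq:V} from time $m_t$ gives $V_t\le\rho^{q_t}V_{m_t}+c_3\alpha$. By \eqref{eq:tiny}, $0<\lambda<1$. Iterating \eqref{eq:H} from time $T_1$ and dividing by $\gamma_{\min}$ gives
\[
M_t\le\chi\lambda^{t-T_1}M_{T_1}+\frac{\chi\gamma\alpha}{0.9}\big(96\tau(\alpha)\sigma^2+\omega\big)+c_5\alpha\sum_{k=T_1+1}^t\lambda^{t-k}\eta_k^2 .
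\]
By \eqref{eq:e}, $\|e_k\|+\sigma/a$ grows by a factor of at most $1+\alpha a$ per step, so $\chi M_{T_1}\le c_1$. Adding the bounds on $V_t$ and $M_t$ proves \eqref{eq:fixed}.
\hfill$\blacksquare$

\subsubsection{Time-varying Step-size}

{\bf Proof of Case 2) in Theorem~\ref{thm:main}:}
Let $T=LT_2$. Iterating \eqref{eq:V} from time $T+m_t$ gives
\[
V_t\le\rho^{q_t-T_2}V_{T+m_t}+(1-\rho)c_3\sum_{j=T_2}^{q_t-1}\rho^{q_t-1-j}\alpha_{jL}.
\]
Bound $\alpha_{jL}$ by $\alpha_0$ when $j<(q_t-1)/2$, and by $\alpha_{\lceil(q_t-1)/2\rceil L}$ otherwise. Summing the two geometric series gives the first line of \eqref{eq:varying}.

For $k\ge T$ we have $\alpha_{k-\tau_k}\le2\alpha_k$ and $(k+1)(1-0.9\alpha_k/\gamma)\le k$. Multiplying \eqref{eq:H} at time $k$ by $k+1$ therefore gives
\[
(k+1)H_{k+1}\le kH_k+\gamma\alpha_0(192\sigma^2+\omega)\tau_k\alpha_k+\gamma_{\min}c_5\alpha_0\eta_{k+1}^2 .
\]
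By \eqref{eq:tiny}, $\alpha_T<1/100$, and so $T\ge\alpha_0$. Assumption~\ref{as:mix} then gives
\[
\sum_{k=T}^{t-1}\tau_k\alpha_k\le C\alpha_0\log\frac t{\alpha_0}\,\sum_{k=T}^{t-1}\frac1{k+1}\le C\alpha_0\log^2\frac t{\alpha_0}.
\]
Telescoping from $T$ to $t$ and dividing by $t\gamma_{\min}$ bounds $M_t$ by the second line of \eqref{eq:varying}.
\hfill$\blacksquare$

\subsection{Push-SA}

{\bf Proof of Theorem~\ref{thm:push}:}
All implied constants below are deterministic. We begin with the change of weights used in \cite{LGL}. The matrices $[\hat w_t^{ij}]$ are column stochastic, so $\sum_iy_t^i=N$. Their nonzero entries are at least $1/N$. The self-arcs (for $t<NL$) and the positivity argument in the proof of Lemma~\ref{lem:pi} (for $t\ge NL$) thus give $y_t^i\ge N^{-NL}$. It follows that the weights $w_t^{ij}=\hat w_t^{ij}y_t^j/y_{t+1}^i$ satisfy Assumption~\ref{as:W}, with absolute probability sequence $\pi_t^i=y_t^i/N$. In these weights, \eqref{eq:push} reads
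\[
\theta_{t+1}^i=\sum_jw_t^{ij}(\theta_t^j+\alpha_tf_t^j),\qquad f_t^j=\big(A(X_t)\theta_t^j+b^j(X_t)\big)/y_t^j .
\]
Averaging gives $e_{t+1}=e_t+\alpha_t(A(X_t)e_t+\xi_t+p_t)$, where
\[
\xi_t=A(X_t)\theta^*+\frac1N\sum_jb^j(X_t),\qquad p_t=\frac1NA(X_t)\sum_j(\theta_t^j-\avg_t),\qquad\|p_t\|=O(v_t).
\]

We next compare $v_t$ with $n_t=R+\|e_t\|$, where $R\ge1$ is a constant to be chosen. We have $\|f_t^j\|=O(n_t+v_t)$ uniformly in $R$, so $n_t+v_t$ grows by at most a bounded factor in $L$ steps. By Lemma~\ref{lem:contract}, there is a constant $K'$, independent of $R$, such that
\[
v_{t+L}\le(1-\kappa)v_t+K'\alpha_t(n_t+v_t),\qquad n_{t+L}\ge n_t-K'\alpha_t(n_t+v_t).
\]
Let $x_t=2K'\alpha_t$ and $r_t=v_t/n_t$. Choose $t_0$ with $x_{t_0}\le\kappa/2$. The initial state is deterministic and the coefficients are bounded, so we can choose a deterministic $R$ with $r_t\le1$ for $t_0\le t<t_0+L$. If $t\ge t_0$ and $r_t\le1$, then
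\[
(1-x_t)r_{t+L}\le(1-\kappa)r_t+x_t\le1-x_t .
\]
Hence $r_t\le1$ and $r_{t+L}\le(1-\kappa)r_t+2x_t$ for all $t\ge t_0$. Summing as for \eqref{eq:V} gives $r_t=O(1/t)$. Thus $v_t$ and $\|p_t\|$ are both $O\big((1+\|e_t\|)/t\big)$.

Put $p_t'=p_t/(1+\|e_t\|^2)$. Then $p_t=(p_t'e_t^\top)e_t+p_t'$, and both $p_t'e_t^\top$ and $p_t'$ have norm $O(1/t)$. For large $t$, apply Lemma~\ref{lem:drift} with $s=t-\tau_t$ to the coefficients $A(X_k)+p_k'e_k^\top$ and $\xi_k+p_k'$, which are bounded by $a+1$ and $\sigma+1$. Here $\mu,\nu=O(1/t)$ and $h=O(t^{-1}\log t)$, so
\[
(t+1)H_{t+1}\le tH_t+O(t^{-1}\log t).
\]
Therefore $M_t=O(t^{-1}\log^2t)$ and $V_t=O(t^{-2})$. The theorem follows from $\sum_i\E\|\theta_t^i-\theta^*\|^2\le(V_t+M_t)/\pi_{\min}$.
\hfill$\blacksquare$

\end{document}
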